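# Minimax limits of propensity score adjustment for voluntary samples without an instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a population mean from a voluntary sample when the logit of the propensity score is $g(x)-\gamma y$, the function $g$ is unknown, and no instrument is available. The covariate $x\in[0,1]^d$ is known for all $N$ population units, and $y$ is known for a sample of size of order $n$. The covariate density is bounded above and below, and $g$ is $\alpha$-Hölder. The outcome distribution among volunteers has exponential moments and depends on $x$ with roughness of exact order $\beta<\alpha$. Both exponents are known. Let $\kappa=\max(2\alpha,\alpha+\beta+d/2)$. We prove that the minimax rate for $\gamma$ and for the mean is $n^{-(\alpha-\beta)/\kappa}$ if and only if $N$ is at least of order $n^{d/\kappa}$. For smaller populations and $\alpha\le1$, the minimax rate for $\gamma$ is $(nN)^{-(\alpha-\beta)/(\kappa+d)}$. This is also the rate for the mean when $\alpha\le7\beta$.

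## 1 Introduction

People who volunteer for a survey often differ from the rest of the population in the very item being measured. Weighting on auxiliary variables does not remove the resulting bias, so a model for participation is needed. Kim and Morikawa (2023) assume a parametric nonignorable propensity score (PS) and obtain a root-$n$ empirical likelihood estimator of the population mean. In their Section 7 they propose replacing the parametric model by the model of Kim and Yu (2011), in which the covariate effect is an arbitrary function. They impose no exclusion restriction there, and they leave the asymptotic theory open.

Existing theory for this semiparametric model relies on additional information. Kim and Yu (2011) take the tilting parameter to be known or estimated from a validation sample. Shao and Wang (2016), Uehara, Lee and Kim (2023) and Lee, Morikawa and Kim (2026) use an instrument, that is, a covariate excluded from the PS model. Without an instrument, Miao, Ding and Geng (2016) and Morikawa and Kim (2021) obtain identification from parametric restrictions.

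Smoothness is another possible source of identification. If the covariate effect on participation is smoother than the covariate effect on the outcome, then fine-scale variation in the outcome can serve as an instrument. This idea comes from the literature on spatial confounding (Paciorek, 2010). Datta and Stein (2025) characterize consistent estimability of a slope between Gaussian random fields, and Huang (2026) gives minimax rates in a spectral model with an observed regressor and known spectra. In a voluntary sample the model is nonlinear, the rough function must be learned from the volunteers, and the covariate density is unknown.

In this paper, we bound the accuracy of every estimator in the semiparametric model, under the smoothness, roughness and moment conditions of Section 2. The root-$n$ rate is always lost. We find the exact rate for large populations, and the exact order of population size needed to attain it. Below that size, the covariates of the people who did *not* volunteer limit the accuracy. We find the rate there as well, for the tilting parameter, when the covariate effect has smoothness at most one. To our knowledge, these are the first minimax rates for nonignorable selection identified in this way.

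The lower bound uses the random-sign mixtures of Robins et al. (2009). It also randomizes the covariate density in order to match moments, as Aronow and Lopatto (2026) do for variance estimation. Our construction is an explicit pair of priors under which any three nearby units have exactly the same distribution.

Section 2 gives the model and the conditions. The lower bound is presented in Section 3, and the estimators and minimax rates in Section 4. Section 5 works through an example, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Basic setup

Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,N$, be independent and identically distributed, where $\delta_i$ indicates participation. We observe $(X_i,\delta_i,\delta_iY_i)$ for all $i$. The PS function $\pi(x,y)=P(\delta=1\mid x,y)$ satisfies
$$\operatorname{logit}\pi(x,y)=\log\rho+g(x)-\gamma y,\qquad \rho=n/N\in(0,1].\tag{1}$$
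The known number $n$ fixes the order of the sample size, and $N\ge n$ is arbitrary. The parameters of interest are $\gamma$ and $\theta=E(Y)$. Write $f_1$ for the conditional law of $Y$ given $X$ and $\delta=1$, and let
$$M_t(x)=E(e^{tY}\mid X=x,\delta=1).$$
A dot denotes differentiation in $t$.

Fix $0<\beta<\alpha$, with $\beta$ not an integer. Put $\ell=\lceil\alpha\rceil-1$ and $q=\binom{\ell+d}{d}$, so that $q=1$ when $\alpha\le1$. The Hölder norm $\|v\|_s$ on $[0,1]^d$ is the largest supremum norm of the derivatives of order at most $\lceil s\rceil-1$, plus the largest $(s-\lceil s\rceil+1)$-Hölder seminorm of those of top order.

Mesh sizes are always negative powers of two. Let $\mathcal S_h$ be the space of piecewise polynomials of degree at most $\ell$ on the dyadic cubes $Q=x_Q+h[0,1]^d$. Let $e_h(v)$ be the $L^2$ distance from $v$ to $\mathcal S_h$. By Taylor's theorem, $e_h(v)\le C\|v\|_sh^s$ for $s\in\{\alpha,\beta\}$.

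We consider the laws satisfying (1) and the following conditions.

- **(C1)** $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
- **(C2)** $|\gamma|\le1$ and $\|g\|_\alpha\le L$.
- **(C3)** $E(e^{3|Y|}\mid X,\delta=1)\le L$, and $\|M_t\|_\beta,\|\dot M_t\|_\beta,\|\ddot M_t\|_\beta\le L$ for $|t|\le1$.
- **(C4)** $e_h(\log M_t-\log M_s)\ge c_0|t-s|h^\beta$ for all $s,t\in[-1,1]$ and $h\le c_0$.

Here $L\ge21$, and $c_0>0$ is at most a small constant depending on $(\alpha,\beta,d)$. The constants $c$, $C$ and $n_0$ below depend only on $(\alpha,\beta,d,L,c_0)$.

Condition (C4) involves only the observable law $f_1$. It is a self-similarity condition of the kind used by Giné and Nickl (2010). If $f_1$ is $N\{m(x),1\}$, it says that $e_h(m)\ge c_0h^\beta$. Section 5 shows that some such condition is needed for identification.

Let $\nu(x)$ be the density of $X$ multiplied by $P(\delta=0\mid x)$. Model (1) gives
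$$P(\delta=1\mid x)\,M_\gamma(x)=\rho\, e^{g(x)}P(\delta=0\mid x).\tag{2}$$
Since $M_tM_{-t}\ge1$, we have $1/L\le M_t\le L$. Hence $c\le\nu\le L$ and $P(\delta=1\mid x)\asymp\rho$. Define $w_t=e^gM_t/M_\gamma$. Then
$$w_t(x)=\frac{E(\delta e^{tY}\mid x)}{\rho\,E(1-\delta\mid x)},\qquad \theta=E(\delta Y)+\int\frac{\dot w_\gamma}{w_\gamma}\,\nu\,dx.\tag{3}$$
The function $w_t$ is identified for every $t$. It is $\alpha$-smooth at $t=\gamma$, and (C4) makes it rough at every other $t$.

Let $\mathcal R_\gamma$ and $\mathcal R_\theta$ be the minimax mean absolute errors over this class, with randomized estimators allowed. The finite population mean differs from $\theta$ by $O(N^{-1/2})$ in mean absolute value, which is negligible in all our results. The rates are expressed through
$$\kappa=\max\Big(2\alpha,\ \alpha+\beta+\frac d2\Big),\qquad h(k)=\max\Big\{n^{-1/\kappa},\ (nN^k)^{-1/(\kappa+kd)}\Big\}.\tag{4}$$
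For every $k\ge1$, we have $h(k)=n^{-1/\kappa}$ exactly when $N\ge n^{d/\kappa}$.

## 3 Lower bound under a semiparametric PS model

The first result applies to all estimators, including every form of empirical likelihood weighting.

**Theorem 1.** *Under (1) and (C1)–(C4), for all $N\ge n\ge n_0$,*
$$\min(\mathcal R_\gamma,\mathcal R_\theta)\ge c\,h(1)^{\alpha-\beta}.\tag{5}$$
*The bound remains true if $Y$ is known to be binary.*

The proof is given in Appendix B. At mesh $h$, a change of order $h^{\alpha-\beta}$ in $\gamma$ can be absorbed by $g$, apart from a fine-scale remainder. We construct two priors whose mixtures have squared Hellinger distance at most a small multiple of
$$nh^{2\alpha},\qquad n^2h^{2\alpha+2\beta+d},\qquad\text{or}\qquad n^2N^2h^{2\alpha+2\beta+3d},$$
according to the regime. The three expressions measure the information in single volunteers, in pairs of volunteers sharing a cube, and in groups of four units sharing a cube, at least two of them volunteers.

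Kim and Morikawa (2023) work with a model for $f_1$, because such a model can be checked on the sample. Even exact knowledge of $f_1$ does not restore the root-$n$ rate.

**Proposition 1.** *Let $X$ be uniform, and let $f_1$ be any known law satisfying (C3). For $n\ge n_0$, the minimax error for $\gamma$ over (1) and (C2) is at least $cn^{-(\alpha-\beta)/(2\alpha)}$.*

The proof is given in Appendix C.

## 4 Determinant calibration method

We estimate $\gamma$ by the value of $t$ that makes $w_t$ closest to a piecewise polynomial. The cubes may hold very few units, so the local Gram matrices cannot be inverted reliably. We therefore clear denominators by Cramer's rule and estimate the resulting determinants without bias.

A *fold of size $\Lambda$* is a set of previously unused units whose number is Poisson with mean $\Lambda$. It estimates $E(F)$ by $\Lambda^{-1}\sum F_i$. This estimate is unbiased with variance $E(F^2)/\Lambda$, and the contributions of disjoint cubes are independent. Our folds have total size $N/2$. If they require more than $N$ units, we return zero.

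**First step.** Let $h$ be the smallest mesh with $h\ge h(q)$, and let $K$ be a large fixed power of two. Take an orthonormal basis $\chi$ of $\mathcal S_{1/K}$ whose first $q$ elements, denoted $\psi$, span the polynomials $\mathcal S_1$. Put $\chi_Q(x)=\chi\{(x-x_Q)/h\}1_Q(x)$, and define $\psi_Q$ in the same way. For a function $u(y)$, let
$$H_Q=h^{-d}E\{(1-\delta)\chi_Q\psi_Q'\},\qquad z_Q[u]=h^{-d}\rho^{-1}E\{\delta u(Y)\chi_Q\}.$$
Let $G_Q$ and $z_Q^\circ[u]$ be their first $q$ rows, and define
$$R_Q[u]=\det(G_Q)\,z_Q[u]-H_Q\operatorname{adj}(G_Q)\,z_Q^\circ[u].\tag{6}$$
The $k$th entry of (6) is the determinant formed by rows $1,\dots,q,k$ of the matrix $(H_Q,z_Q[u])$. Thus (6) is linear in each of the $q+1$ columns, and estimating each column from its own fold gives an unbiased estimator.

Using $2(q+1)$ folds of size $N/\{8(q+1)\}$, we obtain two independent copies $\hat R_Q^{(1)}$ and $\hat R_Q^{(2)}$. We then compute
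$$\hat\gamma\in\arg\min_{|t|\le1}\ \sum_Q\hat R^{(1)}_Q[u_t]'\hat R^{(2)}_Q[u_t],\qquad u_t(y)=e^{ty}.\tag{7}$$
Multiplying independent copies removes the noise bias, as in the split-sample instrumental variable method of Angrist and Krueger (1995).

**Second step.** Put $t=\hat\gamma$ and $J=\lceil\log^2n\rceil$, and take $2J+3$ new folds of size $N/\{4(2J+3)\}$. For a mesh $b$, define $\psi_Q$, $G_Q$ and $z_Q^\circ$ with $b$ in place of $h$. From $J+1$ of the folds, compute
$$\tilde w_b=\sum_Q\psi_Q'\hat\Gamma_Q\hat z_Q^\circ[u_t],\qquad \hat\Gamma_Q=\frac1L\sum_{k=0}^J\prod_{j=1}^k\big(I-\hat G_Q^{(j)}/L\big),\tag{8}$$
where $\hat G_Q^{(j)}$ uses fold $j$ and $\hat z^\circ_Q$ uses fold $J+1$. This series expansion of an inverse Gram matrix is in the spirit of Robins et al. (2008).

We apply (8) twice, on different folds.

1. Take the smallest mesh $b_0\ge n^{-1/(2\alpha+d)}$. Let $\bar w$ be a nearest point to $\tilde w_{b_0}$, in $L^2$, in the compact set $\{e^g:\|g\|_\alpha\le L\}$.
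2. Take the smallest mesh $b\ge\max\{h,(\log^3n/N)^{1/d}\}$, and set $\tilde v=2/\bar w-\tilde w_b/\bar w^2$.

The last fold, of size $\Lambda$, gives the weighting estimator
$$\hat\theta=\frac1\Lambda\sum_i\delta_i\big\{1+\rho^{-1}e^{\hat\gamma Y_i}\tilde v(X_i)\big\}Y_i.\tag{9}$$

**Theorem 2.** *Uniformly over (1) and (C1)–(C4), for all $N\ge n\ge n_0$,*
$$E|\hat\gamma-\gamma|\le C\,h(q)^{\alpha-\beta},\tag{10}$$
$$E|\hat\theta-\theta|\le C\big\{h(q)^{\alpha-\beta}+(\log^3n/N)^{(\alpha+\beta)/d}\big\}.\tag{11}$$

The two bounds are proved in Appendices D and E. Combining them with Theorem 1 gives the minimax rates.

**Corollary 1.** *Assume (1) and (C1)–(C4), and let $n\to\infty$.*

*(a) If $N\gtrsim n^{d/\kappa}$, then $\mathcal R_\gamma\asymp\mathcal R_\theta\asymp n^{-(\alpha-\beta)/\kappa}$. This covers every $N\ge n$ when $\alpha+\beta\ge d/2$, and every $(\alpha,\beta,d)$ when $N\ge n^2$.*

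*(b) If $N/n^{d/\kappa}\to0$, then both risks are of strictly larger order than $n^{-(\alpha-\beta)/\kappa}$.*

*(c) If $N<n^{d/\kappa}$ and $\alpha\le1$, then*
$$\mathcal R_\gamma\asymp(nN)^{-(\alpha-\beta)/(\alpha+\beta+3d/2)}.$$
*The same rate holds for $\mathcal R_\theta$ if also $\alpha\le7\beta$.*

*Proof.* In (a), $h(1)\asymp h(q)\asymp n^{-1/\kappa}$. The second term of (11) is at most $n^{-(\alpha+\beta)/\kappa}$ times a power of $\log n$, so it is negligible. In (b), $h(1)n^{1/\kappa}=(n^{d/\kappa}/N)^{1/(\kappa+d)}\to\infty$.

In (c), $q=1$, and $N\ge n$ forces $\kappa<d$. Hence $\alpha+\beta<d/2$ and $\kappa=\alpha+\beta+d/2$. Also $h(1)\ge N^{-2/(\kappa+d)}$. When $\alpha\le7\beta$,
$$\frac{2(\alpha-\beta)}{\kappa+d}<\frac{4(\alpha-\beta)}{3d}\le\frac{\alpha+\beta}d,$$
so the second term of (11) is again negligible. ∎

For $d\le2$, the case $N<n^{d/\kappa}$ can occur only when $\alpha<1$. The rate for $\gamma$ is therefore determined for all $(\alpha,\beta,n,N)$ in these dimensions.

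## 5 An illustrative example

Let $f_1$ be $N\{m(x),1\}$. By (2), the observed data depend on $(\gamma,g)$ only through
$$\operatorname{logit}P(\delta=1\mid x)=\log\rho+g(x)-\gamma m(x)-\gamma^2/2.$$
Suppose first that $m$ is $\alpha$-smooth, as in the linear working model of Kim and Morikawa (2023). Then $\gamma$ is not identified. We may replace it by a nearby $t$ and add $(t-\gamma)m+(t^2-\gamma^2)/2$ to $g$, and (C2) still holds if it held with strict inequalities.

Now suppose that $m$ is rough of order $\beta=1/2$, so that (C3) and (C4) hold for suitable constants. The rates over the whole class are as follows.

| $d$ | $\alpha$ | Population size | Minimax rate for $\gamma$ and $\theta$ |
|---|---|---|---|
| 1 | 2 | any $N\ge n$ | $n^{-3/8}$ |
| 4 | 1 | $N\ge n^{8/7}$ | $n^{-1/7}$ |
| 4 | 1 | $n\le N<n^{8/7}$ | $(nN)^{-1/15}$ |

We also explain why (7) is used instead of the profile criterion in Section 7 of Kim and Morikawa (2023). Replace their fitted functions by the population targets, and write $p(x)=P(\delta=1\mid x)$. The profile PS becomes
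$$\pi_t(x,y)=\Big\{1+\frac{1-p(x)}{p(x)}\frac{e^{ty}}{M_t(x)}\Big\}^{-1}.$$
Its harmonic mean under $f_1$ is $p(x)$ for every $t$, so their criterion equals $E(\delta\log\pi_t)$ plus a constant. By Jensen's inequality, $E(\log\pi_t\mid x,\delta=1)\ge\log p(x)$, with equality only at $t=0$. The population criterion is thus *minimized* at zero whatever the true $\gamma$. In particular, maximizing it gives the wrong value when selection is ignorable.

## 6 Concluding remarks

Under (C1)–(C4), a nonparametric covariate effect can be combined with nonignorable selection without an instrument, but only at a rate slower than root-$n$. More covariate records for non-volunteers improve the minimax order until $N$ reaches $n^{d/\kappa}$, and not beyond.

Two gaps remain, both for $N<n^{d/\kappa}$. When $\alpha>1$, which then requires $d\ge3$, our bounds $h(1)^{\alpha-\beta}$ and $h(q)^{\alpha-\beta}$ do not match. When $\alpha>7\beta$, the second term of (11) may dominate, and we have not shown that it is necessary. Our estimators also use the constants defining the class, and we have not considered adaptation to them.

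## Appendix

We use throughout that bounded Hölder norms remain bounded under products and under composition with smooth functions.

### A. Preservation of roughness

**Lemma 1.** *Let $\|v\|_\beta\le A$, $\|w\|_\alpha\le A$ and $|w|\ge1/A$. On an interval containing the $1/A$-neighbourhood of the range of $v$, suppose that $|F'|\ge1/A$ and that the derivatives of $F$ of orders $0,\dots,\ell+2$ are bounded by $A$. Put $\sigma=\min(\alpha-\beta,\beta,1)$. Then, for $h\le h_0$,*
$$e_h\{wF(v)\}\ge A^{-2}e_h(v)-Ch^{\beta+\sigma},$$
*where $C$ and $h_0$ depend only on $(A,\alpha,\beta,d)$.*

*Proof.* On a cube $Q$, let $P$ be the Taylor polynomial of $v$ at $x_Q$, of degree $\lfloor\beta\rfloor\le\ell$. Then $|v-P|\le Ch^\beta$. Put $k_Q=w(x_Q)F'\{v(x_Q)\}$, so that $|k_Q|\ge A^{-2}$. The mean value theorem gives
$$wF(v)=wF(P)+k_Q(v-P)+O(h^{\beta+\min(\beta,1)}).$$
The function $wF(P)$ has bounded $\alpha$-Hölder norm on $Q$, so it is within $Ch^\alpha$ of a polynomial of degree at most $\ell$. Hence $wF(v)$ equals $k_Qv$ plus such a polynomial, up to a uniform error $Ch^{\beta+\sigma}$. Taking $L^2$ distances to $\mathcal S_h$ proves the lemma. ∎

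### B. Proof of (5)

In this proof, constants depend only on $(\alpha,\beta,d)$.

**Step 1: two auxiliary functions.** Let $\Psi$ be a tensor product of a compactly supported orthonormal wavelet of class $C^{\ell+1}$ with vanishing moments up to order $\ell$ (Daubechies, 1992). Take its support inside $[0,2^{k_0}]^d$. For a dyadic cube $Q$ of side $s_Q$, put $\Psi_Q(x)=\Psi\{2^{k_0}(x-x_Q)/s_Q\}$. These functions are mutually orthogonal, and $\Psi_Q$ is supported in $Q$. Define
$$\xi=c_1\sum_{Q\subset[1/4,1/2]^d}s_Q^\beta\,\Psi_Q,$$
with $c_1>0$ small enough that $|\xi|\le1/8$. Let $\xi_h$ be the partial sum over $s_Q\ge h$. Both functions integrate to zero.

For noninteger $\beta$, such a wavelet series with coefficients $O(s_Q^\beta)$ has bounded $\beta$-Hölder norm (Meyer, 1992, Chapter 6). This fact and summation over levels give
$$\|\xi\|_\beta+\|\xi_h\|_\beta\le C,\qquad\|\xi-\xi_h\|_\infty\le Ch^\beta,\qquad\|\xi_h\|_\alpha\le Ch^{\beta-\alpha}.$$
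The $\Psi_Q$ with $s_Q=s$ are orthogonal to $\mathcal S_s$. By Bessel's inequality, $e_s(\xi)\ge cs^\beta$ for $s\le1/4$.

Let $\omega$ be smooth and compactly supported in $(0,1)^d$, with $\omega=1$ on $[1/4,1/2]^d$ and $\int\omega=0$. Then $\int\omega\xi=0$ as well.

**Step 2: the priors.** Let $h$ be the largest mesh with $h\le h(1)$. For a small constant $\epsilon$, put
$$a=\epsilon h^\beta,\qquad\Delta=\epsilon h^{\alpha-\beta},\qquad m_0=\epsilon\xi_h.$$
Give each cube $Q$ of side $h$ parameters $\lambda_Q\in\{\pm1\}$ and $\eta_Q\in\{\pm1,\pm2\}$. If $\alpha-\beta\ge d/2$, set them all equal to one. Otherwise, draw them independently and uniformly.

Define $D(\pm1)=8/3$ and $D(\pm2)=-2/3$. For uniform $\eta$,
$$E\eta=0,\qquad ED(\eta)=1,\qquad E\{\eta D(\eta)\}=E\{\eta^2D(\eta)\}=0.\tag{12}$$
On $Q$, write $\bar x=(x-x_Q)/h$ and $D=D(\eta_Q)$, and set
$$V=1+\eta_Q\xi(\bar x),\qquad W=a\lambda_Q\omega(\bar x),\qquad T=Vm_0+W,$$
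$$S_0=V-\Delta WVD/2,\qquad S_1=V+\Delta W(VD/2-1).$$
Under hypothesis $j\in\{0,1\}$, the outcome takes the values $y=\pm1$, and the observed law is
$$P(\delta=0,dx)=\frac{V\,dx}{1+\rho},\qquad P(\delta=1,dx,y)=\frac{\rho\,(S_j+Ty)\,dx}{2(1+\rho)}.\tag{13}$$
Since $\int_QV=\int_QS_j=h^d$, this is a probability law for small $\epsilon$.

Let $\tanh\gamma_j=j\Delta$ and $e^{g_j}=\cosh(\gamma_j)(S_j+j\Delta T)/V$. Complete the law by setting
$$P(\delta=0,dx,y)=\rho^{-1}e^{-g_j(x)+\gamma_jy}P(\delta=1,dx,y).$$
Summing over $y$ recovers (13), and (1) holds with parameters $(\gamma_j,g_j)$.

**Step 3: the laws belong to the class.** For small $\epsilon$, the density of $X$ lies in $[1/2,2]$, so (C1) holds. Direct substitution gives
$$e^{g_0}=1-\Delta WD/2,\qquad e^{g_1}=\cosh(\gamma_1)\,(1+\Delta m_0+\Delta WD/2).$$
Both $WD$ and $m_0$ have $\alpha$-Hölder norm at most $C\epsilon h^{\beta-\alpha}$. Hence $\|g_j\|_\alpha\le C\epsilon^2$, and (C2) holds.

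The mean outcome among volunteers is $m=T/S_j$. Put $\mu=T/V=m_0+W/V$. We have $\|\mu\|_\beta\le C\epsilon$ and $\|S_j/V-1\|_\beta\le C\epsilon\Delta$. Therefore $\|m\|_\beta\le1/2$ and $\|m-\mu\|_\beta\le C\epsilon^2\Delta$. Since $M_t=\cosh t+m\sinh t$ and $L\ge21>e^3$, (C3) holds.

For (C4), we first show that $e_s(\mu)\ge c\epsilon s^\beta$ for all $s\le1/4$. Let $K_0$ be a large fixed power of two.

- Suppose $s\le h/K_0$. We have $\omega/(1+\eta\xi)=\omega+\{(1+\eta\xi)^{-1}-1\}$. Applying Lemma 1 to the term in braces and rescaling gives $e_s(W/V)\ge ca(s/h)^\beta=c\epsilon s^\beta$. On the other hand, $e_s(m_0)\le C\epsilon s^\beta K_0^{\beta-\alpha}$.
- Suppose $s\ge K_0h$. Then $e_s(\mu)\ge\epsilon e_s(\xi)-C\epsilon h^\beta\ge c\epsilon s^\beta$.
- For intermediate $s$, use $e_s(\mu)\ge e_{h/K_0}(\mu)$.

The same bound holds for $m$, with a smaller $c$, because $e_s(m-\mu)\le C\epsilon^2\Delta s^\beta$. Finally, for $t_1\ne t_2$,
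$$\frac{\log M_{t_2}-\log M_{t_1}}{t_2-t_1}=F(m),\qquad F(v)=\frac1{t_2-t_1}\int_{t_1}^{t_2}\frac{v+\tanh t}{1+v\tanh t}\,dt.$$
On $[-1,1]$, $F$ has bounded derivatives and $F'\ge c$, uniformly in $t_1,t_2\in[-1,1]$. Once $\epsilon$ is fixed, Lemma 1 gives (C4) for all small $c_0$.

**Step 4: separation.** We have $\gamma_1-\gamma_0\ge\Delta$. The mean outcome among non-volunteers is $(m+j\Delta)/(1+j\Delta m)$, and $Vm=T+O(a\Delta)$. Thus
$$\theta=\int T+\frac{j\Delta}{1+\rho}\int V\,\frac{1-m^2}{1+\Delta m}+O(a\Delta).$$
The middle term is zero for $j=0$ and at least $\Delta/4$ for $j=1$.

If $\alpha-\beta\ge d/2$, then $\int T$ is the same constant under both hypotheses. Otherwise $\int T=\sum_Q\eta_Q\int_Q\xi(\bar x)m_0$ has mean zero and variance at most $Ch^d=o(\Delta^2)$. In either case there is a constant $\theta_*$ such that, with prior probability tending to one, $\theta\le\theta_*+\Delta/16$ under $j=0$ and $\theta\ge\theta_*+3\Delta/16$ under $j=1$.

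**Step 5: distance between the mixtures.** Let $\mathsf H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, where $P_j$ is the mixture law of all the data. We show that $\mathsf H^2\le C\epsilon^4$.

Condition on $\delta_i$ and on the cube containing $X_i$, for every $i$. These labels have the same law for all parameter values, and given them the cubes are independent. Hence $\mathsf H^2\le\sum_QE\,\mathsf H_Q^2$, where $\mathsf H_Q$ is the conditional distance in cube $Q$.

Let $Q$ contain $k$ volunteers and $k'$ non-volunteers. Use Lebesgue measure for $\bar x$ and the uniform measure for $y$. A non-volunteer has density $V$. A volunteer has density $B+\lambda aA_j$, where $B=V(1+m_0y)$ and
$$\tfrac12(A_0+A_1)=\omega\,(y-\Delta/2)=:\bar A,\qquad A_1-A_0=\Delta\,\omega\,(VD-1).\tag{14}$$
Here $B$ integrates to one and each $A_j$ integrates to zero. Also $V$, $B$ and $B+\lambda aA_j$ all lie in $[1/2,2]$.

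*Case 1: $\alpha-\beta\ge d/2$.* Here $\kappa=2\alpha\ge d$, so $h\le n^{-1/(2\alpha)}$. The priors are point masses, and each volunteer contributes at most $Ca^2\Delta^2$. Thus $\mathsf H^2\le Cna^2\Delta^2\le C\epsilon^4$.

*Case 2: $\alpha-\beta<d/2$ and $N\ge n^{d/\kappa}$.* Here $nh^\kappa\le1$ and $\kappa<d+2\beta$, so $nh^da^2\le1$. By convexity we may also condition on $\eta$. The non-volunteers then have the same law under both hypotheses.

Put $r_j=aA_j/B$. For some $\bar a=Ca\le1/2$, we have $|r_j|\le\bar a$ and $|r_1-r_0|\le\bar a\Delta$. Relative to $B^{\otimes k}$, the volunteers have mixture density
$$\mathcal L_j=\frac12\Big\{\prod_i(1+r_{j,i})+\prod_i(1-r_{j,i})\Big\}=\sum_{|I|\text{ even}}\ \prod_{i\in I}r_{j,i}.$$
By the arithmetic–geometric mean inequality, $\mathcal L_0\ge(1-\bar a^2)^{k/2}$. Terms with different index sets $I$ are orthogonal, and $|\prod_Ir_{1,i}-\prod_Ir_{0,i}|\le|I|\bar a^{|I|}\Delta$. Therefore
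$$\mathsf H_Q^2\le(1-\bar a^2)^{-k/2}\Delta^2\sum_{i\ge2}\binom ki i^2\bar a^{2i}\le4\Delta^2\bar a^4\,k(k-1)(1+3\bar a^2)^{k-2}.$$
The count $k$ is binomial with mean at most $nh^d$, so
$$E\,\mathsf H_Q^2\le4\Delta^2\bar a^4(nh^d)^2\exp(3nh^d\bar a^2).$$
Summing over the $h^{-d}$ cubes gives $\mathsf H^2\le C\epsilon^6(nh^\kappa)^2\le C\epsilon^6$.

*Case 3: $N<n^{d/\kappa}$.* Here $\kappa=\alpha+\beta+d/2$, $nNh^{\kappa+d}\le1$ and $Nh^d\le1$. The mixture density in $Q$ is
$$p_j=E_\eta\Big[\prod_{\text{non-vol.}}V_i\ \sum_{|I|\text{ even}}a^{|I|}\prod_{i\in I}A_{j,i}\prod_{i\notin I}B_i\Big],$$
where $I$ ranges over sets of volunteers and the last product is over the other volunteers.

We claim that $p_0=p_1$ unless $k\ge2$ and $k+k'\ge4$. This is clear if $k\le1$. If $k+k'\le3$, only terms with $|I|=2$ can differ. For $I=\{1,2\}$,
$$A_{1,1}A_{1,2}-A_{0,1}A_{0,2}=\bar A_1(A_{1,2}-A_{0,2})+\bar A_2(A_{1,1}-A_{0,1}),$$
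and $\bar A$ does not depend on $\eta$. A third unit, if present, contributes $V_3$ times a factor that does not depend on $\eta$. By (12),
$$E_\eta(V_iD-1)=0,\qquad E_\eta\{(V_iD-1)V_3\}=0\qquad(i=1,2).$$
Together with (14), this proves the claim.

In general, $|p_1-p_0|\le C^{k+k'}a^2\Delta$ and $p_0\ge2^{-(k+k')}$. Hence
$$\mathsf H_Q^2\le C^{k+k'}a^4\Delta^2\,1\{k\ge2,\ k+k'\ge4\}.$$
The indicator is at most the number of ordered quadruples of distinct units in $Q$ whose first two members are volunteers. Therefore
$$E\,\mathsf H_Q^2\le Ca^4\Delta^2N^4(\rho h^d)^2h^{2d}(1+Ch^d)^N\le Ca^4\Delta^2n^2N^2h^{4d}.$$
Summing over the cubes gives $\mathsf H^2\le C\epsilon^6(nNh^{\kappa+d})^2\le C\epsilon^6$.

**Step 6: conclusion.** Fix $\epsilon$ so small that $\mathsf H\le1/4$. The total variation distance is at most $\mathsf H$, so the two error probabilities of any test of $P_0$ against $P_1$ sum to at least $3/4$. Apply this to the test $\hat\theta>\theta_*+\Delta/8$. By Step 4,
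$$\mathcal R_\theta\ge\frac\Delta{32}\Big\{\frac34-o(1)\Big\}.$$
The test $\hat\gamma>\Delta/2$ gives $\mathcal R_\gamma\ge c\Delta$ in the same way. Since $\Delta\asymp h(1)^{\alpha-\beta}$, (5) follows. ∎

### C. Proof of Proposition 1

Take $h\asymp n^{-1/(2\alpha)}$ and $\Delta=\epsilon h^{\alpha-\beta}$. The function $v=\Delta^{-1}\log M_\Delta$ is an average of $\dot M_t/M_t$ over $t\in[0,\Delta]$, so $\|v\|_\beta\le C$. Extend $v$ to $\mathbb R^d$ and convolve it with a smooth kernel of bandwidth $h$ and order greater than $\beta$. This gives $v_h$ with $\|v-v_h\|_\infty\le Ch^\beta$ and $\|v_h\|_\alpha\le Ch^{\beta-\alpha}$.

For small $\epsilon$, both $(\gamma,g)=(0,0)$ and $(\gamma,g)=(\Delta,\Delta v_h)$ satisfy (C2). By (2), the corresponding odds of participation are $\rho$ and $\rho\exp\{\Delta(v_h-v)\}$. The law of $X$ and $f_1$ are the same under both. Hence $\mathsf H^2\le CN\rho\Delta^2h^{2\beta}\le C\epsilon^2$, and the testing argument of Step 6 applies. ∎

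### D. Proof of (10)

The folds require more than $N$ units with probability at most $e^{-cN}$. Since $\gamma$ and $\theta$ are bounded, this event adds at most $Ce^{-cN}$ to either risk. We therefore argue, here and in Appendix E, as if the supply of units were unlimited.

Let $\Pi_h$ be the projection onto $\mathcal S_h$ in $L^2(\nu)$. For a function $u(y)$, put
$$w[u]=e^gM_\gamma^{-1}E\{u(Y)\mid X=\cdot\,,\delta=1\},$$
so that $w[u_t]=w_t$. Define
$$\mathcal B(u,v)=h^d\sum_QR_Q[u]'R_Q[v],$$
and let $\hat{\mathcal B}(u,v)$ be the symmetrization of $h^d\sum_Q\hat R_Q^{(1)}[u]'\hat R^{(2)}_Q[v]$. Both forms are bilinear, and $E\hat{\mathcal B}=\mathcal B$. Write
$$u_t=u_\gamma+(t-\gamma)v_t,\qquad v_t(y)=\int_0^1y\,e^{\{\gamma+s(t-\gamma)\}y}\,ds.$$
By (C3), for $u\in\{u_t,v_t,\dot v_t\}$ we have $\|w[u]\|_\beta\le C$ and $E\{u(Y)^2\mid X,\delta=1\}\le C$.

**The population criterion.** By (2), $z_Q[u]=h^{-d}\int\chi_Qw[u]\,\nu$. Writing $w=w[u]$, we obtain
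$$R_Q[u]=\det(G_Q)\,h^{-d}\int\chi_Q\,(\Pi_{h/K}w-\Pi_hw)\,\nu.$$
The eigenvalues of $G_Q$ and of $h^{-d}\int\chi_Q\chi_Q'\nu$ lie between $\inf\nu$ and $\sup\nu$. Hence $\mathcal B(u,u)$ is comparable to
$$\|\Pi_{h/K}w-\Pi_hw\|_\nu^2=\|w-\Pi_hw\|_\nu^2-\|w-\Pi_{h/K}w\|_\nu^2.$$
With constants that do not depend on $K$, this gives
$$c\,e_h(w)^2-C\,e_{h/K}(w)^2\le\mathcal B(u,u)\le C\,e_h(w)^2.\tag{15}$$

For $t\ne\gamma$, we have $w[v_t]=e^gF(v)$, where
$$v=\frac{\log M_t-\log M_\gamma}{t-\gamma},\qquad F(s)=\frac{e^{(t-\gamma)s}-1}{t-\gamma}.$$
Conditions (C3) and (C4) and Lemma 1 give $e_h(w[v_t])\ge ch^\beta$ for large $n$. Also $e_{h/K}(w[v_t])\le C(h/K)^\beta$. Fix $K$ large. Then (15) gives, uniformly in $t$ and by continuity also at $t=\gamma$,
$$\mathcal B(v_t,v_t)\ge c_*h^{2\beta},\qquad\mathcal B(v_t,v_t)+\mathcal B(\dot v_t,\dot v_t)\le Ch^{2\beta},\qquad\mathcal B(u_\gamma,u_\gamma)\le Ch^{2\alpha}.\tag{16}$$

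**The stochastic error.** The columns of $(H_Q,z_Q[u])$ are bounded. Each estimated column of $H_Q$ has mean squared error at most $C/(Nh^d)$, and $\hat z_Q[u]$ has mean squared error at most $C/(nh^d)$. Expand the determinants in the independent centred columns. Since $n\le N$,
$$E|\hat R_Q[u]-R_Q[u]|^2\le C\Big\{\Big(1+\frac1{Nh^d}\Big)^q\Big(1+\frac1{nh^d}\Big)-1\Big\}\le\frac{C}{nh^d\min(1,Nh^d)^q}\le Ch^{\kappa-d}.$$
The last inequality uses $h\ge h(q)$.

The cubes are independent, and so are the two copies. Thus, for $u,v\in\{u_\gamma,v_t,\dot v_t\}$,
$$\operatorname{Var}\hat{\mathcal B}(u,v)\le Ch^\kappa\{\mathcal B(u,u)+\mathcal B(v,v)\}+Ch^{2\kappa-d}\le Ch^{2\alpha+2\beta},\tag{17}$$
by (16) and the definition of $\kappa$. Let
$$Z=\sup_{|t|\le1}\big\{|(\hat{\mathcal B}-\mathcal B)(u_\gamma,v_t)|+|(\hat{\mathcal B}-\mathcal B)(v_t,v_t)|\big\}.$$
Apply $\sup|F|\le|F(0)|+\int_{-1}^1|F'|$ to each term, and use (17). This gives $EZ\le Ch^{\alpha+\beta}$.

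**Conclusion.** By (7), $\hat{\mathcal B}(u_{\hat\gamma},u_{\hat\gamma})\le\hat{\mathcal B}(u_\gamma,u_\gamma)$. Equivalently,
$$(\hat\gamma-\gamma)^2\hat{\mathcal B}(v_{\hat\gamma},v_{\hat\gamma})+2(\hat\gamma-\gamma)\hat{\mathcal B}(u_\gamma,v_{\hat\gamma})\le0.$$
By (16) and the Cauchy–Schwarz inequality, $|\mathcal B(u_\gamma,v_t)|\le Ch^{\alpha+\beta}$. If $Z\le c_*h^{2\beta}/2$, it follows that
$$|\hat\gamma-\gamma|\le\frac{4(Ch^{\alpha+\beta}+Z)}{c_*h^{2\beta}}.$$
Otherwise the same bound holds because $|\hat\gamma-\gamma|\le2$. Taking expectations proves (10). ∎

### E. Proof of (11)

Condition on $\hat\gamma=t$. Write $w=w_\gamma=e^g$ and $\tau=|t-\gamma|$. Then $\|w_t-w\|_\infty+\|\dot w_t-\dot w_\gamma\|_\infty\le C\tau$. We use two facts about $h$. First, $1/n\le h^\kappa$. Second, $h\le2n^{-c}$, so any fixed power of $J$ is $O(h^{-\beta})$.

**Properties of (8).** Both meshes satisfy $Nb^d\ge\log^3n$ for large $n$. Put $\Omega=I-G_Q/L$, so that $\|\Omega\|\le1-c$ in operator norm. The independent factors in (8) have mean $\Omega$ and mean squared error at most
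$$\varepsilon^2=\frac{CJ}{Nb^d}\le\frac C{\log n}.$$
For large $n$, their root mean square norms are therefore at most some fixed $\varrho<1$. By telescoping, a product of $k$ factors differs from $\Omega^k$ by at most $k\varrho^{k-1}\varepsilon$ in root mean square. Summing over $k$ gives
$$E\hat\Gamma_Q=(I-\Omega^{J+1})G_Q^{-1},\qquad E\|\hat\Gamma_Q-E\hat\Gamma_Q\|^2\le C\varepsilon^2.$$
The independent vector $\hat z_Q^\circ$ has mean squared error at most $CJ/(nb^d)$. Hence, uniformly in $x$,
$$|E\tilde w_b(x)-\Pi_bw_t(x)|\le C/n,\qquad\operatorname{Var}\tilde w_b(x)\le CJ/(nb^d).\tag{18}$$

**The pilot estimator.** Since $w$ belongs to the set defining $\bar w$, we have $\|\bar w-w\|_{L^2}\le2\|\tilde w_{b_0}-w\|_{L^2}$. By (18) and $\kappa\ge\alpha+d/2$,
$$E\|\bar w-w\|_{L^2}^2\le C\{Jn^{-2\alpha/(2\alpha+d)}+\tau^2\}\le C(Jh^\alpha+\tau).\tag{19}$$

**The final estimator.** Given $\tilde v$, the estimator (9) has mean $E(\delta Y)+\int\tilde v\,\dot w_t\,\nu$ and variance at most $CJ(1+\|\tilde v\|_{L^2}^2)/n$. By (18) and $b\ge h$, the expectation of this variance is at most
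$$CJ^2(h^\kappa+h^{2\kappa-d})\le CJ^2h^{2\alpha}.$$
Put $\zeta=\dot w_t/\bar w^2$, which satisfies $\|\zeta\|_\beta\le C$. By (3) and the definition of $\tilde v$, the conditional mean minus $\theta$ equals
$$\int\frac{\dot w_t-\dot w_\gamma}{w}\,\nu-\int\frac{(\bar w-w)^2}{w}\,\zeta\nu-\int(\tilde w_b-w)\,\zeta\nu.$$
The first term is $O(\tau)$, and the second is controlled by (19).

For the third term, condition also on $\bar w$. By (18) and independence of the cubes, its variance is at most $CJ/n$. By (18) and orthogonality, the mean of the integral is
$$\int(\Pi_bw-w)(\zeta-\Pi_b\zeta)\,\nu+O(\tau+1/n)=O(b^{\alpha+\beta}+\tau+1/n).$$
Collecting the terms,
$$E(|\hat\theta-\theta|\mid\hat\gamma)\le C\big(|\hat\gamma-\gamma|+Jh^\alpha+b^{\alpha+\beta}\big).$$
Now (10), the bound $Jh^\alpha\le Ch^{\alpha-\beta}$ and the choice of $b$ give (11). ∎
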